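# Rate-optimal invariant laws for volatility estimation on the real line from low frequency data

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62M05, 62G05, 60J60.

*Key words and phrases.* diffusion process, low-frequency observation, minimax lower bound, spectral gap, experimental design, homogenization.

**Abstract**

A stationary diffusion on the real line with known invariant density is observed at $N+1$ equidistant times. Its uniformly elliptic volatility, of integer regularity $s\ge2$, is estimated in $L^2(0,1)$. We prove a minimax lower bound that is uniform over all positive continuous invariant densities. If the sampled chain has spectral gap at least $\gamma\le1$, the error is at least of order $N^{-s/(2s+1)}+(\gamma/N)^{s/(2s+3)}$. For any fixed observation distance, small $\gamma$ and large $N$, this order is attained by a rapidly oscillating density that depends on $N$. Thus a suitable invariant law can beat the low-frequency rate $N^{-s/(2s+3)}$, but only by mixing slowly, and never beyond the high-frequency rate.

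## 1 Introduction

A stationary solution of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\quad t\ge0,\tag{1.1}$$

can be parametrized by its volatility $\sigma(\bullet)$ and its invariant density $\mu(\bullet)$, the drift being $b=(\sigma^2\mu)'/(2\mu)$. In physical terms $-\log\mu$ is a potential and $\sigma^2/2$ is a position-dependent diffusivity. The potential may be known, or even imposed by the experimenter, while the diffusivity has to be inferred from snapshots $(X_{i\Delta})_{0\le i\le N}$ whose distance $\Delta$ cannot be reduced.

For $\Delta\to0$ a volatility of regularity $s$ can be estimated at the rate $N^{-s/(2s+1)}$ (Hoffmann 1999). For fixed $\Delta$ and reflected diffusions the minimax rate is $N^{-s/(2s+3)}$ (Gobet, Hoffmann, and Reiß 2004). It is the same for random sampling times (Chorowski and Trabs 2016), and for $s=1$ a single estimator is optimal in both regimes (Chorowski 2018). On the real line, (Reiß 2004) obtains the upper bound $N^{-s/(2s+3)}$ on compact sets. That paper assumes a known invariant law, a well mixing process and a growth condition on an eigenfunction, and it gives no lower bound. The low-frequency lower bounds in the other works perturb one regular model on a compact interval and use a positive lower bound for its transition density. They leave open what other invariant laws can achieve.

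Here we ask how far the rate in (Reiß 2004) can be improved if the known invariant law is chosen freely, even depending on $N$. Let $R_N(\mu)$ be the minimax $L^2(0,1)$-error over a ball of uniformly elliptic volatilities of integer regularity $s\ge2$, and let $\gamma(\mu)$ be the spectral gap per observation step. For stationary observations, fixed $\Delta$, large $N$ and all $\gamma\ge0$ below a constant we prove

$$\inf_{\mu:\ \gamma(\mu)\ge\gamma}R_N(\mu)\ \sim\ N^{-s/(2s+1)}+\Big(\frac{\gamma}{N}\Big)^{s/(2s+3)}.\tag{1.2}$$

The infimum runs over all positive continuous densities, with no restriction on tails, wells or barriers apart from the gap. Hence no uniformly well mixing sequence of invariant laws improves on $N^{-s/(2s+3)}$. Slowly mixing laws can improve on it, and with a gap of order $N^{-2/(2s+1)}$ they reach the high-frequency rate although $\Delta$ is fixed. No invariant law does better.

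The main work is the lower bound, where three problems arise: (1) there is no common length scale, (2) the transition densities have no common lower bound and (3) the gap is a global quantity, while the perturbations are local. For (1) we cut the line into cells on which mass times resistance equals $\Delta$, a familiar device in the spectral theory of strings. For (2) we allow complex volatilities and bound the resolvent by the method of (Combes and Thomas 1973). An inequality of (Glaeser 1963) for nonnegative functions then turns upper bounds on the kernel into bounds on the Fisher information. For (3) we show that the information is controlled by the sum of the cube roots of the cell masses, and that the gap bounds this sum.

The example attaining (1.2) rests on a classical effect: a finely corrugated potential slows down diffusion (Lifson and Jackson 1962). Its consequences for estimators are studied in (Pavliotis and Stuart 2007). We use it to shorten the effective observation distance.

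The model is set up in Section 2. Section 3 constructs the invariant law and the estimator and states the theorems, which are proved in Section 4. We write $A\lesssim B$ if $A\le CB$ with a constant depending only on the class $\Sigma$ below, in particular not on $\mu$, $\Delta$ or $N$. We write $A\sim B$ if also $B\lesssim A$. The length of an interval $I$ is $|I|$.

## 2 The diffusion model

Fix an integer $s\ge2$ and constants $0<\sigma_0<1<\sigma_1$ and $\Lambda>1$. The volatility belongs to

$$\Sigma:=\Big\{\sigma\in C^s(\mathbb R)\ \Big|\ \sigma_0\le\sigma\le\sigma_1,\ \max_{0\le r\le s}\|(\sigma^2)^{(r)}\|_\infty\le\Lambda\Big\},$$

and we put $\theta:=\sigma^{-2}$. A *design* is a strictly positive continuous probability density $\mu$ on $\mathbb R$. Let $X$ be the diffusion with speed density $\mu$ and scale density $2\theta/\mu$, that is with generator

$$Lf=\frac1{2\mu}(\sigma^2\mu f')'.$$

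For smooth $\mu$ it solves (1.1). Since $\int1/\mu$ diverges on both half-lines, $X$ is recurrent. The operator $L$ is self-adjoint on $L^2(\mu)$. Its form $\frac12\int\sigma^2(f')^2\mu$ is defined on all locally absolutely continuous $f\in L^2(\mu)$ for which it is finite. The transition density with respect to $\mu$ is symmetric, continuous and positive, see (Itô and McKean 1965). We always assume that $X_0$ has density $\mu$.

Estimators may depend on $\mu$, $\Delta$ and $\Sigma$. As in (Reiß 2004), the error is measured in probability:

$$R_N(\mu):=\inf\Big\{r>0\ \Big|\ \exists\,\hat\sigma^2:\ \sup_{\sigma\in\Sigma}\mathbb P_{\sigma,\mu}\big(\|\hat\sigma^2-\sigma^2\|_{L^2(0,1)}>r\big)\le\tfrac1{100}\Big\}.$$

The spectral gap per observation step is

$$\gamma(\mu):=\inf_f\frac{\frac\Delta2\int(f')^2\mu}{\operatorname{Var}_\mu(f)}.$$

For $\sigma\in\Sigma$ the gap of $\Delta L$ lies between $\sigma_0^2\gamma(\mu)$ and $\sigma_1^2\gamma(\mu)$.

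Let $x_0$ be the median of $\mu$. The *resistance coordinate* $\xi(x):=\int_{x_0}^x2/(\Delta\mu)$ maps $\mathbb R$ onto $\mathbb R$ and carries $\mu$ to a probability measure $m$. In this coordinate

$$\Delta Lf=\frac{d}{dm}\Big(\frac1\theta\frac{df}{d\xi}\Big),\qquad\gamma(\mu)\operatorname{Var}_m(f)\le\int\Big(\frac{df}{d\xi}\Big)^2d\xi.\tag{2.1}$$

**2.1 Definition.** *Starting from $\xi_0=0$, define the cells $C_j=[\xi_j,\xi_{j+1})$, $j\in\mathbb Z$, by $|C_j|\,m(C_j)=1$. Put*

$$m_j:=m(C_j),\qquad V(\mu):=\sum_{j\in\mathbb Z}m_j^{1/3}\in[1,\infty].$$

The cells have length at least one, so they cover the line.

**2.2 Proposition.** *If $\gamma(\mu)\ge\gamma$ with $0<\gamma\le1$, then $V(\mu)^3\lesssim\gamma^{-1}$.*

*Proof.* For $t>0$ the function $f(\xi)=\min(\xi_+,t)$ has variance at least $\frac12t^2m([t,\infty))$. Hence (2.1) gives $m([t,\infty))\le2/(\gamma t)$.

Group the cells in $[0,\infty)$ by their right endpoints. Group $0$ corresponds to $(0,1/\gamma]$ and group $i\ge1$ to $(2^{i-1}/\gamma,2^i/\gamma]$. Group $i$ has total length at most $2^i/\gamma$. Its total mass is $\lesssim2^{-i}$: for $i\ge1$ all its cells but at most one lie in $[2^{i-2}/\gamma,\infty)$, and an exceptional cell has length at least $2^{i-2}/\gamma$, hence mass at most $2^{2-i}$. By Hölder's inequality the group contributes

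$$\sum m_j^{1/3}=\sum m_j^{2/3}|C_j|^{1/3}\lesssim2^{-2i/3}(2^i/\gamma)^{1/3}.$$

Sum over $i$ and treat the negative half-line in the same way. □

## 3 Construction of the design and the estimator

Let $w(x):=1/(\pi\cosh x)$, a probability density with distribution function $M_w$. Note that $w(x)/w(y)\le e^{|x-y|}$.

**3.1 Definition.** *For $0<\tau\le\Delta/2$ and $n\ge7$ the washboard design is*

$$\mu_{n}(x):=c_n\big(1+\rho\cos(nx)\big)e^{-x^2/n}w(x),\qquad\rho:=\sqrt{1-4\tau^2/\Delta^2},$$

*where $c_n$ is the norming constant. Its distribution function is $M_n$.*

The Gaussian factor only serves to make $b(x)\to\mp\infty$ for $x\to\pm\infty$, which is the mixing condition of (Reiß 2004). The function $1+\rho\cos$ has mean one, while its reciprocal has mean $\Delta/(2\tau)$. For large $n$ the oscillation therefore increases the resistance without changing the mass. We shall see that the observations then behave like $Z_0,\dots,Z_N$, where $Z$ is the stationary diffusion with generator

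$$Tf:=\tau w^{-1}(\sigma^2wf')'.$$

It remains to estimate $\sigma$ from $Z$. We use martingale estimating equations, in the spirit of (Kessler and Sørensen 1999). If $f'=\theta/w$, then $Tf=0$. If $f'=(M_w-M_w(z))\theta/w$, then $Tf=\tau$. These functions grow at most exponentially and $Z$ has bounded coefficients, so Dynkin's formula gives

$$\mathbb E_z\Big[\int_z^{Z_1}\frac{\theta(u)}{w(u)}du\Big]=0,\qquad\mathbb E_z\Big[\int_z^{Z_1}\big(M_w(u)-M_w(z)\big)\frac{\theta(u)}{w(u)}du\Big]=\tau.\tag{3.1}$$

Both equations are linear in $\theta$, and no eigenfunction is needed.

Let $K$ be a fixed even $C^1$-kernel supported in $[-1,1]$, with $\int K=1$ and vanishing moments of orders $1,\dots,s-1$. Put

$$h:=(\tau/N)^{1/(2s+3)},\qquad k_x(z):=h^{-1}K\big((x-z)/h\big).$$

For a bounded function $f$ define

$$\begin{aligned}
\hat A_1f(x)&:=\frac1N\sum_{i=1}^N\frac{(wk_x)'(Z_{i-1})}{w(Z_{i-1})}\int_{Z_{i-1}}^{Z_i}\frac{f(u)}{w(u)}du,\\
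\hat A_2f(x)&:=\frac1{N\tau}\sum_{i=1}^N\frac{k_x(Z_{i-1})}{w(Z_{i-1})}\int_{Z_{i-1}}^{Z_i}\big(M_w(u)-M_w(Z_{i-1})\big)\frac{f(u)}{w(u)}du,\\
\hat c(x)&:=\frac1N\sum_{i=1}^N\frac{k_x(Z_{i-1})}{w(Z_{i-1})}.
\end{aligned}$$

With the weighted norms $\|f\|_k^2:=\int f^2w^k$, $k\in\mathbb Z$, the contrast is

$$\mathcal C(f):=\|\hat A_1f\|_{4s+1}+\|\hat A_2f-\hat c\|_{4s+1}.\tag{3.2}$$

The procedure has three steps.

1. Observe $X$ under the design $\mu_n$ and use $M_w^{-1}(M_n(X_{i\Delta}))$ in place of $Z_i$. Warping by the invariant law is taken from (Reiß 2004).
2. Choose $\hat\theta$ minimizing $\mathcal C$ over $\{\sigma^{-2}\mid\sigma\in\Sigma\}$ up to an error $h^s$. A measurable choice is obtained from a countable subset that is dense for locally uniform convergence.
3. Put $\hat\sigma^2:=1/\hat\theta$.

We can now state the results.

**3.2 Theorem.** *For every design $\mu$, every $\Delta>0$ and every $N\ge1$*

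$$R_N(\mu)\ \gtrsim\ N^{-s/(2s+1)}+\big(NV(\mu)^3\big)^{-s/(2s+3)}\ \gtrsim\ N^{-s/(2s+1)}+\Big(\frac{\gamma(\mu)\wedge1}{N}\Big)^{s/(2s+3)}.$$

**3.3 Theorem.** *There is $\tau_0\in(0,1]$, depending only on $\Sigma$, with the following property. If $N^{-2/(2s+1)}\le\tau\le\min(\tau_0,\Delta/2)$, then for all $n\ge n_0(N,\tau,\Delta,\Sigma)$*

$$\gamma(\mu_n)\gtrsim\tau,\qquad R_N(\mu_n)\lesssim(\tau/N)^{s/(2s+3)}.$$

*The error bound is attained by the estimator above.*

**3.4 Corollary.** *For every $\Delta>0$ there are $\gamma_0>0$ and $N_0$ such that (1.2) holds for all $0\le\gamma\le\gamma_0$ and $N\ge N_0$.*

**3.5 Remark.** *Every invariant law admitted in (Reiß 2004) has $\gamma(\mu)>0$. For each of them Theorem 3.2 gives a minimax lower bound of the order $N^{-s/(2s+3)}$ of the upper bound obtained there. For $\gamma=N^{-\beta}$ with $\beta>0$, the best exponent is $\min\{(1+\beta)s/(2s+3),\,s/(2s+1)\}$. For $s=2$ it rises from $2/7$ to $2/5$.*

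**3.6 Remark.** *The design in Theorem 3.3 depends on $N$, its drift is large, and we give no explicit value of $n_0$. All results concern stationary observations, a design fixed before sampling and the loss on a bounded interval.*

## 4 Mathematical results

We begin with the lower bound. Up to Proposition 4.5, all points, intervals, derivatives and Lebesgue integrals refer to the resistance coordinate, and all constants are absolute.

Let $\mathcal H$ be the space of complex, locally absolutely continuous functions with

$$\|f\|_{\mathcal H}^2:=\int|f|^2dm+\int|f'|^2dx<\infty.$$

Let $\Gamma:=\{1+te^{\pm2\pi i/3}\mid t\ge0\}$, oriented upwards. For $\lambda\in\Gamma$ and a continuous *complex* function $\theta$ with $|\theta-1|\le1/4$, consider the bilinear form

$$\mathcal E(f,g):=\lambda\int fg\,dm+\int\frac{f'g'}\theta\,dx.$$

For a constant $\kappa>0$ put

$$\varepsilon_{jk}:=e^{-\kappa|j-k|},\qquad B(x,y):=\frac{\varepsilon_{jk}^2}{\sqrt{m_jm_k}}\quad\text{for }x\in C_j,\ y\in C_k.$$

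**4.1 Lemma.** *For each $y$ there is a unique $r(\bullet,y)\in\mathcal H$ with $\mathcal E(r(\bullet,y),f)=f(y)$ for all $f\in\mathcal H$. The kernel $r$ is symmetric, and its flux $v(x,y):=\partial_xr(x,y)/\theta(x)$ satisfies*

$$dv(\bullet,y)=\lambda r(\bullet,y)\,dm-\delta_y.\tag{4.1}$$

*There is an absolute $\kappa>0$ such that*

$$|r(x,y)|\lesssim B(x,y),\qquad|v(x,y)|\lesssim|\lambda|\,m_jB(x,y),\qquad x\in C_j.\tag{4.2}$$

*If $\tilde r$ and $\tilde v$ belong to a second such coefficient $\tilde\theta$, then*

$$\tilde r(x,y)-r(x,y)=\int(\tilde\theta-\theta)(\xi)\,\tilde v(\xi,x)\,v(\xi,y)\,d\xi.\tag{4.3}$$

*Proof.* Since $|C_j|=1/m_j$, comparing $f$ with its $m$-average on $C_j$ gives

$$m_j\sup_{C_j}|f|^2\le2\int_{C_j}|f|^2dm+2\int_{C_j}|f'|^2dx.\tag{4.4}$$

On $\Gamma$ we have $|\lambda|\ge\sqrt3/2$ and $|\arg\lambda|\le2\pi/3$. Moreover $|\arg\theta|<\pi/12$. Therefore

$$\operatorname{Re}\big(e^{\mp i\pi/3}\mathcal E(f,\bar f)\big)\gtrsim\|f\|_{\mathcal H}^2\quad\text{for }\pm\operatorname{Im}\lambda\ge0.$$

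The Lax–Milgram lemma yields $r$, and (4.1) is its defining equation in distributional form. Symmetry follows from $r(x,y)=\mathcal E(r(\bullet,x),r(\bullet,y))$. Evaluating $\mathcal E-\tilde{\mathcal E}$ at $(\tilde r(\bullet,x),r(\bullet,y))$ gives (4.3).

Let $\iota$ be the piecewise linear function with $\iota(\xi_j)=j$. Its slope on $C_j$ is $m_j$, so (4.4) implies $\int(\iota')^2|f|^2dx\le2\|f\|_{\mathcal H}^2$. Fix $y\in C_k$ and $t>0$, and put

$$\phi:=2\kappa\min(|\iota-\iota(y)|,t),\qquad f:=e^\phi r(\bullet,y).$$

Then $f$ and $e^\phi\bar f$ lie in $\mathcal H$, and for $\kappa\le1$

$$\begin{aligned}
\bar f(y)=\mathcal E\big(r(\bullet,y),e^\phi\bar f\big)&=\lambda\int|f|^2dm+\int\frac{(f'-\phi'f)(\bar f'+\phi'\bar f)}\theta dx\\
&=\mathcal E(f,\bar f)+O(\kappa)\|f\|_{\mathcal H}^2.
\end{aligned}$$

For small $\kappa$, coercivity and (4.4) give $\|f\|_{\mathcal H}\lesssim m_k^{-1/2}$. Applying (4.4) on $C_j$ and letting $t\to\infty$ proves the bound on $r$.

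By (4.1) the variation of $v(\bullet,y)$ on $C_j$ is $\lesssim|\lambda|m_jB$. This includes the jump at $y$, because $m_jB=1$ for $y\in C_j$. Furthermore $|\int_{C_j}\theta v\,dx|\lesssim B$ and $|\int_{C_j}\theta\,dx|\ge3/(4m_j)$. The bound on $v$ follows. □

We fix this $\kappa$ and introduce the smoothed masses

$$a_j:=\Big(\sum_k\varepsilon_{jk}\sqrt{m_k}\Big)^2.$$

Young's convolution inequality and the subadditivity of $t\mapsto t^{2/3}$ give the last two of the relations

$$m_j\le a_j\sim a_{j+1},\qquad\sum_ja_j\lesssim1,\qquad\sum_ja_j^{1/3}\lesssim V(\mu).\tag{4.5}$$

Define

$$q_t(x,y):=\frac1{2\pi i}\int_\Gamma e^{t\lambda}r(x,y)\,d\lambda,\qquad q:=q_1.$$

For real $\theta$, the function $r$ is the kernel of $(\lambda-\Delta L)^{-1}$, so $q$ is the transition density of the observed chain with respect to $m$. Powers of $|\lambda|$ are harmless in this integral. In particular, $q_t$ and its first two time derivatives are $\lesssim B$ in modulus for $t\in[\frac12,\frac32]$.

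The following form of Glaeser's inequality replaces a lower bound on $q$.

**4.2 Lemma.** *Let $f\in C^2([-1,1])$ be positive with $|f''|\le A$. Then at the point $0$*

$$(f')^2\le2Af+4f^2,\qquad\frac{(f')^2}f\le2A+\frac{3(f')^2}{f+|f'|}.$$

*Proof.* Taylor's formula and positivity give $|f'|\le f/t+At/2$ for $0<t\le1$. If $A\ge2f$, the choice $t=\sqrt{2f/A}$ gives $(f')^2\le2Af$. Otherwise $t=1$ gives $|f'|\le2f$. □

Next we bound the information that a transition carries about its starting point. For real $\theta$ and an interval $I$ put

$$\mathcal D(I):=\int_I\int\frac{(\partial_xq(x,y))^2}{q(x,y)}\,m(dy)\,dx.$$

**4.3 Lemma.** *For real $\theta$ with $|\theta-1|\le1/4$ we have $\mathcal D(C_j)\lesssim a_j$.*

*Proof.* We use the usual logarithmic energy estimate. Write $\dot q=\partial_tq_t|_{t=1}$. Integrating (4.1) and (4.2) along $\Gamma$ gives

$$d(\partial_xq/\theta)=\dot q\,dm,\qquad|\partial_xq|\lesssim m_iB\quad\text{for }x\in C_i.$$

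Lemma 4.2 in the time variable gives $\dot q^2\lesssim qB$. Differentiating $\int q_t(x,y)m(dy)=1$, which these bounds permit, gives

$$\int\dot q(x,y)\,m(dy)=\int\partial_xq(x,y)\,m(dy)=0.\tag{4.6}$$

Let $\chi$ be continuous, equal to one on $C_j$, linear on $C_{j\pm1}$ and zero elsewhere. Below $x\in C_i$ with $|i-j|\le1$, and $y\in C_k$. For $0<\eta\le1$ put

$$q^\eta:=q+\eta\,\varepsilon_{jk}^2m_k^{-1/2},\qquad\ell:=\log\big(q^\eta\sqrt{m_im_k}\big).$$

Then $q^\eta\lesssim B$, and $Y:=\iint\chi^2(\partial_xq)^2/(\theta q^\eta)\,dx\,m(dy)$ is finite. We claim that

$$Y=-\iint\chi^2\ell\,\dot q\,m(dx)m(dy)-2\iint\chi\chi'\ell\,\frac{\partial_xq}\theta\,dx\,m(dy).\tag{4.7}$$

With $\log(q^\eta\sqrt{m_k})$ in place of $\ell$ this is integration by parts in $x$. The integrals converge absolutely, since for fixed $\eta$ and $j$ the logarithm grows at most linearly in $|k-j|$. The difference $\frac12\log m_i$ depends only on $x$ and contributes nothing by (4.6).

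Now $e^\ell\lesssim\varepsilon_{ik}^2$, and $e^{\ell/2}(1+\ell^2)$ is bounded. Hence

$$|\ell\dot q|+\ell^2q^\eta\lesssim\frac{\varepsilon_{ik}}{\sqrt{m_im_k}}.$$

The right-hand side has $m(dy)$-integral $\sqrt{a_i/m_i}$. Both $m(C_i)$ and $\int_{C_i}(\chi')^2dx$ are at most $m_i$, and $\sqrt{m_ia_i}\lesssim a_j$. Thus (4.7) and the Cauchy–Schwarz inequality give $Y\lesssim a_j+\sqrt{a_jY}$. So $Y\lesssim a_j$, and we let $\eta\downarrow0$. □

From now on $\theta$ and $g$ are real and continuous with $|\theta-1|\le1/8$ and $|g|\le1/16$. A superscript $z$ refers to the coefficient $\theta+zg$, where $z$ is complex and $|z|<2$. The Fisher information of one transition in the direction $g$ is

$$\mathcal I(\theta,g):=\iint\frac{(\partial_zq^z|_{z=0})^2}{q}\,dm\,dm.$$

**4.4 Proposition.** *(a) We have $\mathcal I(\theta,g)\lesssim\sum_ja_jm_j\int_{C_j}|g|\,dx$.*

*(b) Suppose that $g$ vanishes outside $I=(x_-,x_+)\subset C_j$ and that*

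$$\int_Ig(\xi)\,d\xi=\int_Ig(\xi)\,m([x_-,\xi])\,d\xi=0.\tag{4.8}$$

*Let $p:=|I|/|C_j|$ and $u:=m(I)/m_j$ be the relative length and mass of $I$. Then*

$$\mathcal I(\theta,g)\lesssim pu\,\big(\mathcal D(I)+(p+u)a_j\big).$$

*Proof.* The form $\mathcal E^z$ is holomorphic in $z$ and uniformly coercive, so $r^z(x,y)$ and $q^z(x,y)$ are holomorphic. Suppose that

$$q^z-q=zF+R^z,\qquad\sup_{|z|=3/2}\iint|R^z|\,dm\,dm\le\delta,$$

with a real kernel $F$ not depending on $z$. By Cauchy's formula, both $\sup_{-1\le z\le1}|\partial_z^2q^z|$ and $|\partial_zR^z|$ at $z=0$ have integral $\lesssim\delta$. The function $\Psi(t):=t^2/(q+|t|)$ increases with $|t|$ and satisfies $\Psi(2t)\le4\Psi(t)$ and $\Psi(t)\le|t|$. Since $q^z>0$ for real $z$, Lemma 4.2 yields

$$\mathcal I(\theta,g)\lesssim\delta+\iint\Psi(F)\,dm\,dm.\tag{4.9}$$

We derive such expansions for $r^z$ and integrate them along $\Gamma$, omitting fixed powers of $|\lambda|$. Write $\beta_j(y):=m_jB(x,y)$ for $x\in C_j$. On $C_j$ we have $|v^z(\bullet,y)|\lesssim\beta_j(y)$ and $|r^z(\bullet,y)|\lesssim\beta_j(y)/m_j$. Also $\beta_j=1$ on $C_j$ and $\int\beta_j\,dm\le\sqrt{m_ja_j}$. By (4.3),

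$$r^z(x,y)-r(x,y)=z\int g(\xi)\,v^z(\xi,x)\,v(\xi,y)\,d\xi.\tag{4.10}$$

Part (a) follows from (4.9) with $F=0$. For (b), note that $|I|\,m(I)=pu$. There are three regions.

*Both points outside $I$.* For $y\notin I$ and $\xi\in I$, equation (4.1) gives

$$v(\xi,y)=v(x_-,y)+\lambda r(x_-,y)\,m([x_-,\xi])+O\big(pu\,\beta_j(y)\big).$$

The middle term is $O(u\beta_j(y))$. The same expansion holds for $v^z(\xi,x)$. In the product, (4.8) removes the constant term and the term linear in $m([x_-,\xi])$. So (4.10) is $O(|I|u(u+p)\beta_j(x)\beta_j(y))$, with integral $\lesssim pu(p+u)a_j$.

*One point in $I$.* Let $x\in I$ and $y\notin I$. On $I$ we have

$$v^z(\xi,x)=v^z(x_-,x)-\mathbf 1_{\{\xi>x\}}+O(u),\qquad v(\xi,y)=\frac{r(x_+,y)-r(x_-,y)}{\int_I\theta}+O\big(u\beta_j(y)\big),$$

where the fraction is the $\theta$-weighted average of $v(\bullet,y)$ over $I$. Put $H(x):=\int_{x_-}^xg\big/\!\int_I\theta$, so that $|H|\le1$. Since $\int_Ig=0$, the expression (4.10) equals

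$$zH(x)\big(r(x_+,y)-r(x_-,y)\big)+O\big(|I|u\beta_j(y)\big).$$

The remainder has integral $\lesssim pu^2a_j$ over this region. The case $y\in I$, $x\notin I$ follows from the symmetry of $r^z-r$.

*Both points in $I$.* Here (4.10) is $O(|I|)$, with integral $\lesssim pu^2m_j$.

Thus (4.9) holds with $\delta\lesssim pu(p+u)a_j$ and $F(x,y)=F_0(x,y)+F_0(y,x)$, where

$$F_0(x,y):=\mathbf 1_{\{x\in I,\,y\notin I\}}H(x)\big(q(x_+,y)-q(x_-,y)\big).$$

Let $q_{\max}$ and $q_{\min}$ be the extreme values of $q(\bullet,y)$ on $\bar I$. For $x\in I$,

$$\Psi(F_0)\le\frac{(q_{\max}-q_{\min})^2}{q_{\max}}\le4\big(\sqrt{q_{\max}}-\sqrt{q_{\min}}\big)^2\le|I|\int_I\frac{(\partial_\xi q(\xi,y))^2}{q(\xi,y)}d\xi.$$

By symmetry, $\iint\Psi(F)\,dm\,dm\le2m(I)|I|\mathcal D(I)=2pu\,\mathcal D(I)$. □

We now select intervals that together carry little information.

**4.5 Proposition.** *Let $I_1,\dots,I_J$ be disjoint bounded open intervals. Let $g_l$ be real and continuous, vanish outside $I_l$, and satisfy $|g_l|\le1/16$ and (4.8) on $I_l$. There is a set $\mathcal L$ of at least $J/2$ indices, not depending on $\theta$, such that*

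$$\sum_{l\in\mathcal L}\mathcal I(\theta,g_l)\lesssim\min\big(1,V(\mu)^3J^{-2}\big).$$

*Proof.* We have $m_j\sum_l\int_{C_j}|g_l|\le1$. By Proposition 4.4(a), any family of the intervals therefore contributes at most a multiple of $\sum a_j$, summed over the cells it meets. By (4.5) this gives the bound $1$ for every $\mathcal L$, which settles the case $V(\mu)=\infty$.

Otherwise put $A:=\sum_ja_j^{1/3}$ and $J_j:=Ja_j^{1/3}/(8A)$, so that $\sum_jJ_j=J/8$. Call $C_j$ heavy if $J_j\ge1$. For each heavy cell discard

- the intervals that meet it without being contained in it, of which there are at most $2\le2J_j$;
- the intervals contained in it with $p>1/J_j$ or $u>1/J_j$, of which there are at most $2J_j$.

At least $J/2$ intervals remain. By Proposition 4.4(b) and Lemma 4.3, those in a heavy cell $C_j$ contribute

$$\lesssim J_j^{-2}\big(\mathcal D(C_j)+2a_j\big)\lesssim a_jJ_j^{-2}.$$

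All others meet only cells with $J_j<1$, for which $a_j\le a_jJ_j^{-2}$. The total is thus at most a multiple of

$$\sum_ja_jJ_j^{-2}=64A^3J^{-2}\lesssim V(\mu)^3J^{-2}.\qquad\square$$

*Proof of Theorem 3.2.* Divide the original interval $(0,1)$ into $J$ equal parts, and let $I_1,\dots,I_J$ be their images in the resistance coordinate. Fix a three-dimensional space of smooth functions supported in $(0,1)$. Since (4.8) consists of two linear conditions, this space contains $\psi_l$ with $\|\psi_l\|_\infty=1/16$ such that $g_l(x):=\psi_l(Jx-l+1)$ satisfies (4.8) in the resistance coordinate. By equivalence of norms, $\|\psi_l\|_{C^s}\lesssim1\lesssim\|\psi_l\|_{L^2}$.

Take $\mathcal L$ from Proposition 4.5 and put

$$\theta_\omega:=1+\alpha\sum_{l\in\mathcal L}\omega_lg_l,\qquad\omega\in[-1,1]^{\mathcal L},\quad\alpha:=c_1J^{-s}.$$

For small $c_1$ all $\theta_\omega^{-1/2}$ belong to $\Sigma$. The law of $X_0$ does not depend on $\omega$, and the scores of the transitions are martingale differences. So the Fisher information of the sample about $\omega_l$ is $N\alpha^2\mathcal I(\theta_\omega,g_l)$.

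Give the $\omega_l$ independent priors with density $\cos^2(\pi t/2)$. For one parameter with this prior, the van Trees inequality (Gill and Levit 1995) bounds the quadratic Bayes risk below by $(\pi^2+\bar I)^{-1}$, where $\bar I$ is the prior mean of the Fisher information. Apply it to each coordinate given the others and use Jensen's inequality. For every estimator $\hat\omega$ with values in the cube, $D:=|\mathcal L|^{-1}|\hat\omega-\omega|^2$ then satisfies

$$\mathbb E[D]\ge\Big(\pi^2+Cc_1^2NJ^{-2s-1}\min\big(1,V(\mu)^3J^{-2}\big)\Big)^{-1}.$$

Choose $J=\lceil N^{1/(2s+1)}\rceil$ or, if $V(\mu)<\infty$, $J=\lceil(NV(\mu)^3)^{1/(2s+3)}\rceil$. In both cases $\mathbb E[D]\ge1/10$ for small $c_1$. As $D\le4$, this implies $\mathbb P(D>1/20)\ge1/80$.

Given any $\hat\sigma^2$, truncate it to $[\sigma_0^2,\sigma_1^2]$, take the reciprocal and project in $L^2(0,1)$ onto the convex set $\{\theta_\omega\}$. This produces $\hat\omega$ with $\|\hat\sigma^2-\theta_\omega^{-1}\|_{L^2(0,1)}\gtrsim\alpha\sqrt D$. Hence $R_N(\mu)\gtrsim J^{-s}$ for both choices of $J$. The second inequality of the theorem follows from Proposition 2.2. □

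We turn to the upper bound and return to the original coordinate.

**4.6 Lemma.** *We have $\gamma(\mu_n)\gtrsim\tau$, and the spectral gap of $T$ is $\gtrsim\tau$. For fixed $N,\tau,\Delta$, the law of $(M_w^{-1}(M_n(X_{i\Delta})))_{0\le i\le N}$ under the design $\mu_n$ converges in total variation to that of $(Z_i)_{0\le i\le N}$ as $n\to\infty$, uniformly in $\sigma\in\Sigma$.*

*Proof.* The density $\mu_n$ is even. The weighted Hardy inequality (Muckenhoupt 1972), applied to $f-f(0)$ on each half-line, gives

$$\gamma(\mu_n)^{-1}\le4\sup_{x>0}\int_x^\infty\mu_n\int_0^x\frac2{\Delta\mu_n}.$$

The function $w_n(x):=e^{-x^2/n}w(x)$ satisfies $w_n(x+t)\le2e^{-t}w_n(x)$ for $x,t\ge0$. So the first integral is $\lesssim c_nw_n(x)$. The integral of $(1+\rho\cos(nx))^{-1}$ over a unit interval is at most $\Delta/\tau$. Summing over unit intervals, the second integral is $\lesssim1/(\tau c_nw_n(x))$. This proves the first claim. The same computation with $w$ gives the gap of $T$.

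For the last claim take any sequence $\sigma_n\in\Sigma$. After passing to a subsequence, it converges locally uniformly to some $\sigma$. The process $t\mapsto M_n(X_{t\Delta})$ is a diffusion on $(0,1)$ with Lebesgue speed measure and scale function

$$S_n(y)=\int_0^{M_n^{-1}(y)}\frac2{\Delta\sigma_n^2\mu_n}.$$

Periodic averaging shows that $c_n\to1$, that $M_n\to M_w$ uniformly, and that locally uniformly

$$S_n(y)\to\int_0^{M_w^{-1}(y)}\frac1{\tau\sigma^2w}.$$

The limit is the scale function of $M_w(Z)$. Regular diffusions on $\mathbb R$ in natural scale converge weakly to such a diffusion when their starting points converge and their speed measures converge weakly (Stone 1963). Hence the finite-dimensional distributions converge.

Let $(P_t)$ and $p_t$ be the semigroup and transition density of $M_n(X_{t\Delta})$. If $\|f\|_{L^2(0,1)}\le1$, the spectral theorem shows that $P_{1/2}f$ has norm and energy at most one. Thus

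$$|P_{1/2}f(y)-P_{1/2}f(y')|\le|S_n(y)-S_n(y')|^{1/2}.$$

By duality, the maps $y\mapsto p_{1/2}(y,\bullet)\in L^2(0,1)$ are locally bounded and equicontinuous, uniformly in $n$. So are the densities $p_1(y,y')=\langle p_{1/2}(y,\bullet),p_{1/2}(y',\bullet)\rangle$. Weak convergence therefore implies their pointwise convergence, and Scheffé's lemma gives convergence of the joint laws in total variation.

The same argument applies to $M_w(Z)$ with volatility $\sigma_n$ and gives the same limit. This proves uniformity. □

In the rest of the section $h\le\sqrt\tau$, which is equivalent to $\tau\ge N^{-2/(2s+1)}$. Moreover $\tau\le\tau_0$, where $\tau_0$ is decreased finitely many times.

Let $\tilde P$ be the time-one transition operator of $\tilde T\psi:=\tau\sigma^2w(\psi'/w)'$. This generator is self-adjoint on $L^2(\theta/w)$ with form $\tau\|\psi'\|_{-1}^2$. Both $T/\tau$ and $\tilde T/\tau$ are uniformly elliptic with bounded Lipschitz coefficients. By (Friedman 1964, Chapter 1), the time-one Lebesgue transition densities of $T$ and $\tilde T$ are therefore

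$$\lesssim\tau^{-1/2}\exp\big(-c(x-y)^2/\tau\big).\tag{4.11}$$

Define

$$Q\varphi(z):=\frac1\tau\mathbb E_z\Big[\int_z^{Z_1}\big(M_w(u)-M_w(z)\big)\frac{\theta(u)\varphi(u)}{w(u)}du\Big]$$

and

$$G_0\varphi(x):=\int k_x\varphi,\qquad G_1\varphi:=G_0\big(\theta(\varphi-\tilde P\varphi)\big),\qquad G_2\varphi:=G_0Q\varphi.$$

**4.7 Lemma.** *For $\varphi\in C_b^2(\mathbb R)$ we have $\mathbb E[\hat A_j(\theta\varphi)]=G_j\varphi$, $j=1,2$, and*

$$\|\varphi\|_{4s+1}\lesssim\|G_1\varphi\|_{4s+1}+\|G_2\varphi\|_{4s+1}+\|\varphi-G_0\varphi\|_{4s+1}.$$

*Proof.* The identity for $j=2$ is immediate. For $j=1$ let $\varphi_t:=e^{t\tilde T}\varphi$ and

$$F_t(x):=\int_0^x\frac{\theta\varphi_t}w+\frac\tau{w(0)}\int_0^t\varphi_u'(0)\,du.$$

Then $\partial_tF_t=\tau\varphi_t'/w=TF_t$, and $F_t$ grows at most exponentially. Hence $\mathbb E_z[F_0(Z_1)]=F_1(z)$. Integration by parts gives

$$\mathbb E[\hat A_1(\theta\varphi)(x)]=\int(wk_x)'(F_1-F_0)=\int k_x\theta(\varphi-\tilde P\varphi).$$

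By (4.11) the kernel of $Q$ is $\lesssim\tau^{-1}|u-z|e^{|u-z|-c(u-z)^2/\tau}$. So the kernel of $G_2$ is $\lesssim t^{-1}e^{-|x-y|/t}$ with $t=\sqrt\tau$. The kernels of $G_0$ and $G_1$ are sums of kernels with this bound for $t\in\{h,\sqrt\tau\}$. By Young's inequality, all three operators are uniformly bounded for $\|\bullet\|_{-1}$. For fixed $l$, the inequality $|w(x)^l/w(y)^l-1|\le|l||x-y|e^{|l||x-y|}$ likewise gives

$$\|(w^lG_jw^{-l}-G_j)\psi\|_{-1}\lesssim\sqrt\tau\,\|\psi\|_{-1},\qquad j=0,1,2.\tag{4.12}$$

Let $\|\psi\|_{-1}<\infty$ and $E:=\int\psi(\psi-\tilde P\psi)\,\theta/w$. Split $\psi=\psi_0+\psi_1$ according to the parts $[0,1]$ and $(1,\infty)$ of the spectrum of $-\tilde T$. Then

$$\tau\|\psi_0'\|_{-1}^2+\|\psi_1\|_{-1}^2\lesssim E.$$

By (3.1), $G_21=1$. Writing $\psi_0(x)-\psi_0(y)$ as an integral, we obtain

$$|(\psi_0-G_2\psi_0)(x)|\lesssim\int e^{-|x-y|/\sqrt\tau}|\psi_0'(y)|\,dy.$$

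Hence $\|\psi_0-G_2\psi_0\|_{-1}\lesssim\sqrt\tau\|\psi_0'\|_{-1}$, and altogether

$$\|\psi\|_{-1}\lesssim\|G_2\psi\|_{-1}+\sqrt E.$$

In $E$, write $\theta(\psi-\tilde P\psi)=G_1\psi+(\mathrm{Id}-G_0)\big(\theta(\psi-\tilde P\psi)\big)$. The adjoint of $G_0$ in $L^2(1/w)$ is $wG_0w^{-1}$, so (4.12) gives

$$E\lesssim\|\psi\|_{-1}\big(\|G_1\psi\|_{-1}+\|\psi-G_0\psi\|_{-1}+\sqrt\tau\|\psi\|_{-1}\big).$$

For small $\tau_0$ the last two displays imply

$$\|\psi\|_{-1}\lesssim\|G_1\psi\|_{-1}+\|G_2\psi\|_{-1}+\|\psi-G_0\psi\|_{-1}.$$

Apply this to $\psi=w^{2s+1}\varphi$, move the weight past the operators by (4.12), and absorb the error. □

**4.8 Proposition.** *When computed from $Z_0,\dots,Z_N$, the estimator of Section 3 satisfies $\|\hat\sigma^2-\sigma^2\|_{L^2(0,1)}\lesssim h^s$ with probability at least $1-1/200$, uniformly in $\sigma\in\Sigma$.*

*Proof.* By (3.1), $\hat A_1\theta(x)$ and $\hat A_2\theta(x)-\hat c(x)$ are averages of martingale differences. By (4.11) their second moments are $\lesssim\tau/(Nh^3w(x))$ and $\lesssim1/(Nhw(x))$, respectively. Since $h^2\le\tau$,

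$$\mathbb E[\mathcal C(\theta)^2]\lesssim\frac\tau{Nh^3}=h^{2s}.\tag{4.13}$$

Each $\hat A_j$ is an integral operator whose kernel $\hat A_j(x,u)$ is an average of terms $f(Z_{i-1},Z_i)$. Such a term vanishes unless $|Z_{i-1}-x|\le h$ and $u$ lies between $Z_{i-1}$ and $Z_i$. In that case it is bounded by a multiple of

$$\frac1{h^2w(u)}\quad(j=1),\qquad\frac{|u-Z_{i-1}|\,e^{|u-Z_{i-1}|}}{\tau hw(x)}\quad(j=2).$$

In both cases (4.11) gives $\mathbb E[f^2]\lesssim h^{-3}w(x)^{-1}e^{-|x-u|/\sqrt\tau}$. By the spectral gap of $T$, terms at lag $i\ge1$ have correlation at most $e^{-c\tau(i-1)}$. Thus $\operatorname{Var}[\hat A_j(x,u)]\lesssim(N\tau)^{-1}\mathbb E[f^2]$. The random variable

$$\Xi^2:=\sum_{j=1}^2\iint\big(\hat A_j(x,u)-\mathbb E[\hat A_j(x,u)]\big)^2\frac{w(x)^{4s+1}}{w(u)^{4s-1}}\,du\,dx$$

therefore satisfies

$$\mathbb E[\Xi^2]\lesssim\frac1{Nh^3\sqrt\tau}=h^{2s}\tau^{-3/2}\le h^{2s-3}\le h.\tag{4.14}$$

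Put $\varphi:=(\hat\theta-\theta)/\theta$ and $e:=\|\varphi\|_{4s+1}$. The function $\varphi$ is bounded in $C_b^s(\mathbb R)$, so $\|\varphi-G_0\varphi\|_\infty\lesssim h^s$. By the choice of $\hat\theta$,

$$\sum_{j=1}^2\|\hat A_j(\theta\varphi)\|_{4s+1}\le2\mathcal C(\theta)+h^s.$$

The inequalities of Cauchy–Schwarz and Hölder give

$$\|\hat A_j(\theta\varphi)-G_j\varphi\|_{4s+1}\lesssim\Xi\,\|\varphi\|_{4s-1}\le\Xi\,e^{1-1/(2s)}\|\varphi\|_1^{1/(2s)}.$$

As $\|\varphi\|_1\lesssim1$, Lemma 4.7 yields $e\lesssim\mathcal C(\theta)+h^s+\Xi e^{1-1/(2s)}$, and hence

$$e\lesssim\mathcal C(\theta)+h^s+\Xi^{2s}.$$

By (4.13), (4.14) and Markov's inequality, $e\lesssim h^s$ with the stated probability. Finally $\|\hat\sigma^2-\sigma^2\|_{L^2(0,1)}\lesssim e$. □

*Proof of Theorem 3.3 and Corollary 3.4.* Take $n$ so large that the total variation distance in Lemma 4.6 is at most $1/200$. Together with the gap bound of that lemma, Proposition 4.8 then proves Theorem 3.3.

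Let $c_*$ be the constant in $\gamma(\mu_n)\ge c_*\tau$, and put $\tau:=\max(\gamma/c_*,N^{-2/(2s+1)})$. For $\gamma\le\gamma_0$ and $N\ge N_0$, with suitable $\gamma_0\le1$ and $N_0$, we have $\tau\le\min(\tau_0,\Delta/2)$. Theorem 3.3 provides a design with gap at least $\gamma$ and error

$$\lesssim(\tau/N)^{s/(2s+3)}\sim N^{-s/(2s+1)}+(\gamma/N)^{s/(2s+3)}.$$

The matching lower bound is Theorem 3.2. □

## References

CHOROWSKI, J. (2018): "Nonparametric volatility estimation in scalar diffusions: Optimality across observation frequencies," *Bernoulli*, 24, arXiv:1507.07139.

CHOROWSKI, J., AND M. TRABS (2016): "Spectral estimation for diffusions with random sampling times," *Stochastic Processes and their Applications*, 126, arXiv:1503.00466.

COMBES, J. M., AND L. THOMAS (1973): "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Communications in Mathematical Physics*, 34, 251–270.

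FRIEDMAN, A. (1964): *Partial differential equations of parabolic type.* Englewood Cliffs: Prentice-Hall.

GILL, R. D., AND B. Y. LEVIT (1995): "Applications of the van Trees inequality: a Bayesian Cramér-Rao bound," *Bernoulli*, 1, 59–79.

GLAESER, G. (1963): "Racine carrée d'une fonction différentiable," *Annales de l'Institut Fourier*, 13(2), 203–210.

GOBET, E., M. HOFFMANN, AND M. REISS (2004): "Nonparametric estimation of scalar diffusions based on low frequency data," *Annals of Statistics*, 32(5), 2223–2253.

HOFFMANN, M. (1999): "Adaptive estimation in diffusion processes," *Stochastic Processes and their Applications*, 79, 135–163.

ITÔ, K., AND H. P. MCKEAN (1965): *Diffusion processes and their sample paths.* Berlin: Springer.

KESSLER, M., AND M. SØRENSEN (1999): "Estimating equations based on eigenfunctions for a discretely observed diffusion process," *Bernoulli*, 5(2), 299–314.

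LIFSON, S., AND J. L. JACKSON (1962): "On the self-diffusion of ions in a polyelectrolyte solution," *Journal of Chemical Physics*, 36, 2410–2414.

MUCKENHOUPT, B. (1972): "Hardy's inequality with weights," *Studia Mathematica*, 44, 31–38.

PAVLIOTIS, G. A., AND A. M. STUART (2007): "Parameter estimation for multiscale diffusions," *Journal of Statistical Physics*, 127, 741–781.

REISS, M. (2004): "Nonparametric volatility estimation on the real line from low frequency data," Preprint 911, Weierstraß Institute, Berlin.

STONE, C. (1963): "Limit theorems for random walks, birth and death processes, and diffusion processes," *Illinois Journal of Mathematics*, 7, 638–660.
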